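\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Minimax Optimal Two-Sample Test for Weighted Random Graphs
with Low-Entropy Latent Vertex Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tests that compare two populations of networks from a few graphs usually assume
independent edges. We study graphs on $n$ common vertices whose weights lie in $[0,1]$
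and are independent only conditionally on latent vertex variables. These variables are
independent and are drawn afresh for each graph. Every vertex has its own unknown latent
law, and every edge has its own unknown conditional law. Suppose that the average latent
entropy is at most $h$, with $1\le h\le\log n$. We prove that the squared minimax
separation, in an $L^2$ distance that extends the normalized Frobenius distance, is of
order $h/\log n$. Five graphs per population attain this rate, and polynomially many do
no better. For these sample sizes, all fixed Wasserstein separations can be detected
uniformly if and only if $h=o(\log n)$. The optimal test is not computationally
efficient. A second test uses two graphs per population, runs in nearly linear time, and
detects fixed separations when $h=o((\log n)^{1/4})$.
\end{abstract}

\section{Introduction}

A weighted graph records how strongly each pair of units in a system interacts. Many
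studies produce one such graph per subject, always on the same vertices. In a brain
imaging study, for example, the vertices are regions and the subjects are patients or
controls \cite{Gin17}. The first question is whether the two groups of graphs have the
same distribution. It often has to be answered when the number $m$ of graphs per group is
small and the number $n$ of vertices is large.

For independent edges the problem is well understood. Ghoshdastidar et al.\ \cite{GGCL20}
found the minimax rate for binary graphs in Frobenius norm, and showed that two graphs per
group are enough while one is not. A calibrated test was given in \cite{GL18}, and the
rates in all $L_r$ norms were obtained in \cite{CSDB23,Dan26a}. Yuan and Wen \cite{YW21}
treated bounded weights whose laws are determined by their means. Existing work that allows
dependence takes one of two routes. The methods of \cite{Gin17,DD18} are designed for many
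graphs. Those of \cite{Tang17,ATP20,NPA24,Dan26b} treat random dot product graphs, block
models or graphons, where the vertices are exchangeable and one link function governs all
edges.

Yuan and Wen pose the hypothesis that two graph laws are equal, and apply their test to
brain correlation networks. Their assumptions reduce this hypothesis to equality of mean
matrices. In such data, however, a subject-specific change at one region affects all of
its edges at once. Their test can then have size tending to one, and very different
populations can have equal means (Section \ref{sec:ex}). We therefore keep their
arbitrary edge-specific laws, add a latent variable at each vertex, and ask when a bounded
number of graphs can still test equality of the whole laws. The parameters of this model
cannot be estimated from so few graphs. Nevertheless the question has a sharp answer. If
the average latent entropy is at most $h\in[1,\log n]$ and $5\le m\le n^{O(1)}$, the
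squared minimax separation in the distance (\ref{dist}) is of order $h/\log n$. To our
knowledge, no test with bounded $m$ was known to be consistent against all well-separated
alternatives of this kind, even with two latent states per vertex.

Several ingredients come from earlier work. The cross product of independent replicates is
from \cite{GGCL20,GL18,YW21}. Comparing graphs through their action on vectors is in the
spirit of action convergence \cite{BS22}, and our sampling step is a quantitative law of
large numbers for random sets \cite{AV75}. The entropy estimates adapt the pinning argument
of \cite{Mon08,RT12}; see also \cite{Eld20}. Interpolating polynomials are used to compare
atomic measures as in \cite{WY20}. The lower bound is a birthday-type variant of the $m=1$
construction in \cite{GGCL20}. The main new step is Lemma \ref{lem:mom}. It shows that
identities which can be checked with five graphs force approximate agreement of latent
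moments up to an order polynomial in $n$.

Section \ref{sec:main} gives the model, the tests and the results. Section \ref{sec:ex}
contains examples, and Section \ref{sec:proof} contains the proofs.

\section{Two-Sample Hypothesis Test with Latent Vertex Variables}\label{sec:main}

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line,
and $\Ent$ is Shannon entropy with natural logarithms.

Let $V=\{1,\dots,n\}$. A \emph{latent weighted random graph} $\G=(V,Q,\nu)$ is generated as
follows. Draw independent variables $\xi_i\sim\nu_i$ in a standard Borel space. Given
these, draw independent weights
\[
A_{ij}=A_{ji}\sim Q_{ij}(\xi_i,\xi_j),\qquad i<j,
\]
where $Q_{ij}$ is any Markov kernel into $[0,1]$, and put $A_{ii}=0$. Constant $\xi_i$ give
independent edges, which covers the model of \cite{YW21} after rescaling. We observe
independent graphs $G_1,\dots,G_m\sim\G_1=(V,Q^1,\nu^1)$ and
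$H_1,\dots,H_m\sim\G_2=(V,Q^2,\nu^2)$, each with its own latent variables, and test
\[
H_0:\G_1=\G_2\text{ in law},\qquad H_1:\G_1\ne\G_2\text{ in law}.
\]

Embed the weights in the unit ball of $\mathbb K=\mathbb R\oplus L^2[0,1]$ by
\[
\varphi(a)=2^{-1/2}\big(1,\mathbf 1_{[0,a]}\big),\qquad
\kappa(a,b)=\ip{\varphi(a)}{\varphi(b)}=\frac{1+\min(a,b)}2 .
\]
The vector $F_{ij}(x,\bar x)=\E[\varphi(A_{ij})\mid\xi_i=x,\xi_j=\bar x]$ encodes the
conditional distribution function of $A_{ij}$. We set $F_{ii}=\varphi(0)$ and define
\begin{equation}\label{dist}
d^2(\G_1,\G_2)=\inf\frac1{n^2}\sum_{i,j}
\E\big\|F^1_{ij}(\xi_i,\xi_j)-F^2_{ij}(\zeta_i,\zeta_j)\big\|^2 .
\end{equation}
The infimum is over couplings $(\xi_i,\zeta_i)$ of $\nu^1_i$ and $\nu^2_i$, independent
across $i$. This is the analogue, for labelled vertices, of the $L^2$ distance between
graphons. It is defined on models, and our results hold for any choice of models
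representing the two laws.

Let $\mu_1,\mu_2$ be the mean matrices. Let $d_W$ be the Wasserstein distance, that is, the
infimum of $n^{-2}\sum_{i,j}\E|A_{G,ij}-A_{H,ij}|$ over couplings of $G\sim\G_1$ and
$H\sim\G_2$. Jensen's inequality and the quantile coupling of the weights give
\begin{equation}\label{compare}
n^{-1}\|\mu_1-\mu_2\|_F\le\sqrt2\,d,\qquad d_W\le\sqrt2\,d .
\end{equation}
The first inequality is an equality for binary graphs with constant latent variables.

Let $\mathcal L(h)$ be the class of models with discrete latent variables and
$n^{-1}\sum_i\Ent(\xi_i)\le h$. To cover continuous latent variables, consider partitions
of the latent spaces into countably many classes $\chi_i=\chi_i(\xi_i)$, and put
\[
D_\chi=\frac1{n^2}\sum_{i,j}\E\big\|F_{ij}-\E[F_{ij}\mid\chi_i,\chi_j]\big\|^2,\qquad
D_{\G}(h)=\inf\Big\{D_\chi:\frac1n\sum_i\Ent(\chi_i)\le h\Big\}.
\]
Thus $D_\G(h)=0$ for $\G\in\mathcal L(h)$.

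We now define the statistic, for $m\ge5$. Let $p=\lfloor n^{1/5}\rfloor$. Draw vertices
$v_1,\dots,v_p$ and $i_t,j_t$ $(1\le t\le p^2)$ independently and uniformly from $V$. Call
$(Z_1,Z_2,Z_3)=(G_3,G_4,G_5)$ the \emph{anchors}. Let $\Lip$ be the set of $1$-Lipschitz
maps from $[-1,1]$ to itself. A \emph{probe} is a triple
$(l,w,\psi)\in\{1,2,3\}\times\{\pm1\}^p\times\Lip$. It gives vertex $i$ of a graph $G$ the
score
\begin{equation}\label{score}
s(G,i)=\psi\Big(\frac1p\sum_{k=1}^p w_k\,\kappa(A_{G,iv_k},A_{Z_l,iv_k})\Big).
\end{equation}
For a list $\pi$ of four probes, with scores $s_1,\dots,s_4$, let
\[
\Phi_t(G,\pi)=s_1(G,i_t)\,s_2(G,i_t)\,s_3(G,i_t)\,s_4(G,j_t)\,\varphi(A_{G,i_tj_t}).
\]
A \emph{correspondence} between two sets is a relation in which every element of either set
has a partner. Let $\mathcal R=(\mathcal R_1,\mathcal R_2,\mathcal R_3)$ be three
correspondences between $\{\pm1\}^p$ and itself. Write $\pi\mathcal R\pi'$ if probes in the
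same position have the same $l$ and $\psi$, and their sign vectors are partners under
$\mathcal R_l$. Define
\[
S^G=\min_{\mathcal R}\ \sup_{\pi\mathcal R\pi'}\ \sup_{\pi'',\;G\in\{G_2,H_2\}}
\Big|\frac1{p^2}\sum_{t=1}^{p^2}
\ip{\Phi_t(G_1,\pi)-\Phi_t(H_1,\pi')}{\Phi_t(G,\pi'')}\Big| .
\]
Define $S^H$ in the same way with anchors $(H_3,H_4,H_5)$. We reject $H_0$ when
\[
\mathcal S_n=\max(S^G,S^H)>p^{-1/4}.
\]
The vertices $v_k$ carry different latent variables in $G_1$ and $H_1$, so the scores of
these graphs cannot be paired in advance. The test rejects when no pairing makes the two
graphs look alike to an independent replicate.

\begin{Theorem}\label{thm:size}
For every latent weighted random graph, the probability of rejection under $H_0$ is at most
$Cn^{-1/20}$.
\end{Theorem}

No entropy condition is needed for the size. The next theorem, which is our main result,
describes the power.

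\begin{Theorem}\label{thm:power}
The test rejects with probability at least $1-Cn^{-1/20}$ in each of the following cases.
\begin{itemize}
\item[(a)] For some $h\ge0$,
\[
d^2(\G_1,\G_2)\ge C\Big(\frac h{\log n}+\max_{a=1,2}D_{\G_a}(h)+n^{-c}\Big).
\]
\item[(b)] Every latent variable of both models takes at most $K$ values, and
$d^2(\G_1,\G_2)\ge C_Kn^{-c/K^2}$, where $C_K$ depends only on $K$.
\end{itemize}
\end{Theorem}

The test does not use $h$ or $K$. The term $h/\log n$ cannot be improved, even for binary
graphs and much larger samples.

\begin{Theorem}\label{thm:lower}
For each $b>0$ there are $c_b>0$ and $n_b$ with the following property. Let $n\ge n_b$,
$m\le n^b$ and $h\ge1$, and let $\G_2$ be the Erd\H os--R\'enyi graph with edge probability
$1/2$. For every test there is a binary model $\G_1\in\mathcal L(h)$ with
\[
\min(d^2,d_W)\ge c_b\min(1,h/\log n)
\]
such that the rejection probability at $(\G_1,\G_2)$ exceeds that at $(\G_2,\G_2)$ by at
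most $1/n$.
\end{Theorem}

Let $\rho(n,m,h)$ be the infimum of those $\rho$ for which some test of $H_0$ against
$d\ge\rho$ has worst-case error probabilities over $\mathcal L(h)$ summing to at most
$1/2$. The three theorems and (\ref{compare}) give the following.

\begin{Corollary}
Fix $b>0$ and let $5\le m\le n^b$. For large $n$ and $1\le h\le\log n$,
\[
c_b\,\frac h{\log n}\le\rho^2(n,m,h)\le C\,\frac h{\log n}.
\]
For a sequence $h_n\ge1$, tests that are uniformly consistent over $\mathcal L(h_n)$
against $d_W\ge\epsilon$ exist for every fixed $\epsilon>0$ if and only if
$h_n=o(\log n)$.
\end{Corollary}

Under a stronger entropy condition, two graphs per group and a much simpler statistic
suffice. Let $k=2+\lfloor\frac14\sqrt{\log n}\rfloor$, and choose $q=\lfloor n/k\rfloor$
disjoint blocks $J\subset V$ of size $k$ uniformly at random. Put
$\varphi_J(G)=\bigotimes_{e\subset J}\varphi(A_{G,e})$, where $e$ runs over pairs, and
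\[
T_J=\ip{\varphi_J(G_1)-\varphi_J(H_1)}{\varphi_J(G_2)-\varphi_J(H_2)},\qquad
\mathcal B_n=\frac{\sum_JT_J}{(\sum_JT_J^2)^{1/2}},
\]
with $0/0=0$. This is the self-normalized statistic of \cite{YW21} with blocks in place of
edges and a kernel embedding \cite{Gre12} in place of weights. Vertex blocks are also used
for calibration in \cite{Dan26b}. Each $T_J$ is a signed sum of four products of values of
$\kappa$, so $\mathcal B_n$ takes $O(nk)$ operations.

\begin{Theorem}\label{thm:two}
Fix $\alpha\in(0,1)$ and reject when $\mathcal B_n>\sqrt{2\log(1/\alpha)}$. This test has
size at most $\alpha$ for every $n$ and every latent weighted random graph. Its power tends
to one if $\G_1,\G_2\in\mathcal L(h)$ with $h=o((\log n)^{1/4})$ and $d(\G_1,\G_2)$ stays
bounded away from zero.
\end{Theorem}

\begin{Remark}
With $m=1$, uniformly consistent testing against fixed separations is impossible already
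for $h=0$ \cite[Theorem 4.1]{GGCL20}. The sample size in Theorem \ref{thm:two} is therefore
minimal. We do not know whether the rate $h/\log n$ is attainable for $m=2,3,4$.
\end{Remark}

\begin{Remark}
The statistic $\mathcal S_n$ establishes the statistical limit, and we have no efficient
way to compute it. The rate is sharp for $d$. For $d_W$ we obtain only the exact condition
for consistency. Both distances are normalized by $n^2$, so the results mainly concern
dense networks.
\end{Remark}

\section{Examples}\label{sec:ex}

For $m=2$, the statistic of \cite{YW21} is
$\mathcal T_n=\sum_{i<j}T_{ij}/(\sum_{i<j}T_{ij}^2)^{1/2}$, where
$T_{ij}=(A_{G_1,ij}-A_{H_1,ij})(A_{G_2,ij}-A_{H_2,ij})$.

\subsection{Vertex Effects}
In both groups let $A_{ij}=(\xi_i+\xi_j)/2$ with $\xi_i$ uniform on $[0,1]$. Then
$4T_{ij}=(a_i+a_j)(b_i+b_j)$ for i.i.d.\ centered variables $a_i,b_i$, and
\[
4\sum_{i<j}T_{ij}=(n-2)\sum_ia_ib_i+\sum_ia_i\sum_ib_i .
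\]
This has order $n^{3/2}$, while the denominator of $\mathcal T_n$ is at most $n$. Hence the
size of the two-sided normal test based on $\mathcal T_n$ tends to one. Both of our tests
remain valid.

\subsection{Equal Means and Covariances}
Fix signs $\sigma_{ij}$, let the $\xi_i$ be uniform signs, and put
$2A_{ij}-1=\sigma_{ij}\xi_i\xi_j$. For every $\sigma$ the edges are pairwise independent
fair coins, so $\mathcal T_n=O_P(1)$ for any two such models. The product of $2A_e-1$
around a triangle equals the product of $\sigma_e$. If these products differ between the
two models on a fixed fraction of all triangles, then $d_W$ is bounded away from zero. Here
$h=\log2$, so both of our tests are consistent.

\subsection{Latent Space Models}
Let $\xi_i\in[0,1]^r$ have arbitrary laws, and let each $F_{ij}$ be $L$-Lipschitz in each
argument for the maximum norm. A grid of mesh $1/N$ gives $D_\G(r\log N)\le4L^2/N^2$. For
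bounded $L$, the test based on $\mathcal S_n$ therefore detects every fixed separation when
$r=o(\log n)$.

\section{Proof of Main Results}\label{sec:proof}

Unless they are fixed, $i$ and $j$ are independent uniform vertices. Given them, we draw
$x,z,z_1,z_2,z_3\sim\nu_i^1$ and $y\sim\nu_i^2$. Barred letters denote such draws at $j$.
All draws are independent, even if $i=j$. A subscript on $\E$ lists the variables being
integrated. Both tests are symmetric in the two groups, so we assume
\begin{equation}\label{wlog}
\E\|F^2_{ij}(y,\bar y)\|^2\le\E\|F^1_{ij}(x,\bar x)\|^2 .
\end{equation}
This is used only in Lemma \ref{lem:label}.

Let $W$ and $W'$ be the integral operators on $L^2(i,x,z)$ and $L^2(i,y,z)$ with kernels
\[
\ip{F^1_{ij}(x,\bar x)}{F^1_{ij}(z,\bar z)}\qquad\text{and}\qquad
\ip{F^2_{ij}(y,\bar y)}{F^1_{ij}(z,\bar z)} .
\]
The kernels are symmetric and lie in $[0,1]$. So both operators are compact and
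self-adjoint, and they map $L^2$ to $L^\infty$ with norm at most one. The sets
\[
\cE=\{Ww:\|w\|_\infty\le1\},\qquad\cE'=\{W'w:\|w\|_\infty\le1\}
\]
are closed and convex. For a list $\pi=(l_r,u_r,\psi_r)_{r\le4}$, where now each
$u_r(i,x,z)$ is a function bounded by one, put
\[
M(\pi)=\E_{x,\bar x}\Big[F^1_{ij}(x,\bar x)\,
\prod_{r\le3}\psi_r\big(u_r(i,x,z_{l_r})\big)\cdot
\psi_4\big(u_4(j,\bar x,\bar z_{l_4})\big)\Big].
\]
This is a $\mathbb K$-valued function of $i$, $j$ and the $z_l,\bar z_l$. In $L^2$ norms it
is bounded by one and is $1$-Lipschitz in each $u_r$. Define $M'(\pi')$ in the same way from
$F^2,y,\bar y$.

We call the models \emph{$\eta$-matched} if there are correspondences
$\sim_1,\sim_2,\sim_3$ between $\cE$ and $\cE'$ such that
\begin{equation}\label{match}
\|M(\pi)-M'(\pi')\|\le\eta
\end{equation}
whenever $\pi$ and $\pi'$ have the same $l_r,\psi_r$ and $u_r\sim_{l_r}u_r'$ for all $r$.

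The first lemma shows that the test checks this property. The remaining lemmas turn the
property into a coupling of the latent variables.

\begin{Lemma}\label{lem:sample}
If the two models coincide, then $\PP(S^G>p^{-1/4})\le Cn^{-1/20}$. If they are not
$3p^{-1/8}$-matched, then $\PP(S^G\le p^{-1/4})\le Cn^{-1/20}$.
\end{Lemma}

\begin{proof}
The $p+2p^2$ sampled vertices are distinct except with probability $5n^{-1/5}$. At this
cost we may give every draw its own latent variables and conditionally independent weights.

Fix $G\in\{G_1,G_2\}$ and an anchor $Z_l$. Let $\omega_k$ consist of $v_k$ and its latent
variables in $G$ and $Z_l$, and put $\hat u_w=p^{-1}\sum_kw_kW(\cdot,\omega_k)$. The convex
hull of $\{\hat u_w:w\in\{\pm1\}^p\}$ has support function
\[
f\mapsto p^{-1}\sum_k|\ip f{W(\cdot,\omega_k)}| ,
\]
whose expectation is the support function of $\cE$. By symmetrization and contraction
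\cite{LT91}, the expected supremum of their difference over $\|f\|\le1$ is at most
$4\E\|p^{-1}\sum_k\varepsilon_kW(\cdot,\omega_k)\|\le4p^{-1/2}$, where the $\varepsilon_k$
are random signs. This supremum is the Hausdorff distance between the two convex sets.
Random rounding of $w\in[-1,1]^p$ shows that each point of the hull is within $p^{-1/2}$ of
some $\hat u_w$. So the Hausdorff distance between $\{\hat u_w\}$ and $\cE$ has mean at most
$5p^{-1/2}$. The same holds for $H_1,H_2$ and $\cE'$.

Given all sampled vertices and latent variables, the argument of $\psi$ in (\ref{score})
has mean $\hat u_w(i,x,z_l)$ and variance at most $1/p$. Now condition only on the $v_k$
and their latent variables. The terms $\ip{\Phi_t(G_1,\pi)}{\Phi_t(G_2,\pi'')}$ are i.i.d.\
and bounded by one. Their mean is within $8p^{-1/2}$ of $\ip{M(\hat\pi)}{M(\hat\pi'')}$,
where a hat replaces each $w$ by the function $\hat u_w$ of the relevant graph and anchor.
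The class $\Lip$ has a uniform $1/p$-net of size $e^{Cp}$, and there are $2^p$ sign vectors.
By Hoeffding's inequality and a union bound,
\[
\E\sup_{\pi,\pi''}\Big|\frac1{p^2}\sum_t\ip{\Phi_t(G_1,\pi)}{\Phi_t(G_2,\pi'')}
-\ip{M(\hat\pi)}{M(\hat\pi'')}\Big|\le Cp^{-1/2}.
\]
The same bound holds, with $M'$ where appropriate, when $H_1$ replaces $G_1$ or $H_2$
replaces $G_2$. Put $\epsilon=p^{-1/4}/10$. By Markov's inequality, all these suprema and
Hausdorff distances are at most $\epsilon$ with probability at least $1-Cp^{-1/4}$. We work
on this event.

If the models coincide, relate $w$ to $w'$ when the function $\hat u_w$ of $G_1$ and the
function $\hat u_{w'}$ of $H_1$ are within $2\epsilon$. This is a correspondence for each
anchor, and it gives $S^G\le8\epsilon+2\epsilon=p^{-1/4}$.

Conversely, suppose that $\mathcal R$ gives $S^G\le10\epsilon$. Declare $u\sim_lu'$ if $u$
and $u'$ are within $\epsilon$ of $\hat u_w$ and $\hat u_{w'}$ for some
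$(w,w')\in\mathcal R_l$. These are correspondences between $\cE$ and $\cE'$. Take
$\pi,\pi'$ as in (\ref{match}). Their functions are also within $\epsilon$ of functions
produced by $G_2$ and $H_2$ respectively. Therefore the inner product of $M(\pi)-M'(\pi')$
with each of $M(\pi)$ and $M'(\pi')$ is at most $(10+2+16)\epsilon$ in absolute value.
Subtracting gives $\|M(\pi)-M'(\pi')\|^2\le56\epsilon\le9p^{-1/4}$.
\end{proof}

\noindent\textit{Proof of Theorem \ref{thm:size}:}
Under $H_0$ we may represent both laws by the same model. Apply Lemma \ref{lem:sample} to
$S^G$ and, by symmetry, to $S^H$. \qed

\medskip
Let $\mathbb H$ be the space of square integrable $\mathbb K$-valued functions of
$(j,\bar z)$. The \emph{row} of vertex $i$ in state $x$ is the vector $R_i(x)\in\mathbb H$
given by $R_i(x)(j,\bar z)=F^1_{ij}(x,\bar z)$. Given $\eta\le1$ and an integer $B\ge2$, we
write $\eta_*$ for a bound of the form $CB^C\eta^c$, with absolute constants that may change
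from line to line.

\begin{Lemma}\label{lem:mom}
Let the models be $\eta$-matched. Let $\chi_i$ be partitions for $\G_1$ in which every class
has probability at least $1/B$. Then for each $i$ there are maps $U_i(x)$ and $U_i'(y)$
into the unit ball of a finite-dimensional subspace of $\mathbb H$ such that
\[
\E\|U_i(x)-R_i(x)\|^2\le2D_\chi+\eta_*,\qquad
\E\|\Theta_{rs}(i,j)\|\le\eta_*\quad(0\le r,s\le B),
\]
where
\[
\Theta_{rs}(i,j)=
\E_{x,\bar x}\big[F^1_{ij}\otimes U_i(x)^{\otimes r}\otimes U_j(\bar x)^{\otimes s}\big]
-\E_{y,\bar y}\big[F^2_{ij}\otimes U'_i(y)^{\otimes r}\otimes U'_j(\bar y)^{\otimes s}\big].
\]
\end{Lemma}

\begin{proof}
We first record consequences of (\ref{match}), taking $\psi\equiv1$ in unused positions.
The first coordinate of $F^a$ is the constant $2^{-1/2}$. So for $u_r\sim_{l_r}u_r'$,
\begin{equation}\label{node}
\Big\|\E_x\prod_{r\le2}\psi_r(u_r(i,x,z_{l_r}))
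-\E_y\prod_{r\le2}\psi_r(u'_r(i,y,z_{l_r}))\Big\|\le\sqrt2\,\eta .
\end{equation}
If $u_1\sim_lu_1'$ and $u_2\sim_lu_2'$, then
\begin{equation}\label{bil}
|\ip{u_1}{u_2}-\ip{u_1'}{u_2'}|\le\sqrt2\,\eta,\qquad
|\ip{u_1}{Wu_2}-\ip{u_1'}{W'u_2'}|\le\eta .
\end{equation}
For the second bound, place $u_1$ at $i$ and $u_2$ at $j$, and pair (\ref{match}) with
$F^1_{ij}(z_l,\bar z_l)$. A partner of an element of $L\cE$ or $L\cE'$ is defined by
scaling, and the errors in (\ref{bil}) scale accordingly.

Consider the weight that selects states in the same class as the anchor state, and the
resulting averaged row:
\[
w^*(j,\bar x,\bar z)=
\frac{\mathbf 1\{\chi_j(\bar x)=\chi_j(\bar z)\}}{\nu_j^1\{\chi_j=\chi_j(\bar z)\}},
\qquad
X_i(x)(j,\bar z)=\E_{\bar x}\big[w^*F^1_{ij}(x,\bar x)\big].
\]
We have $0\le w^*\le B$ and $\E_{\bar x}w^*=1$. The vector $X_i(x)$ is the orthogonal
projection of $R_i(x)$ onto the functions of $(j,\chi_j(\bar z))$. Hence
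$g=Ww^*\in B\cE$ takes values in $[0,1]$ and satisfies
\begin{equation}\label{gram}
g(i,x,z)=\ip{X_i(x)}{R_i(z)}=\ip{X_i(x)}{X_i(z)} .
\end{equation}
Let $g_l^\circ\in B\cE'$ be a partner of $g$ under $\sim_l$.

\medskip\noindent\emph{Step 1: each partner is close to a function given by bounded vectors.}
Let $\mathcal C$ be the convex, weakly compact set of functions $w'(i,y,z)\in[0,B]$ with
$\E_yw'=1$. We claim that $g^\circ_l$ is within $\eta_*$ of $W'\mathcal C$. The distance
equals
\begin{equation}\label{dual}
\sup_{\|f'\|\le1}\Big(\ip{f'}{g_l^\circ}-\max_{w'\in\mathcal C}\ip{W'f'}{w'}\Big).
\end{equation}
Let $\theta=\eta^{1/6}$ and $L=\theta^{-2}$. Project $f'$ onto the eigenfunctions of $W'$
whose eigenvalues exceed $\theta$ in absolute value. This changes the expression in
(\ref{dual}) by at most $2B\theta$. After the projection, $f'=(W')^2f''$ with
$\|f''\|\le L$. So $f'$ and $\phi'=W'f'$ both lie in $L\cE'$.

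Let $f,\phi\in L\cE$ be their partners under $\sim_l$. Put $e=\phi-Wf\in2L\cE$, and let $e'$
be its partner. By (\ref{bil}),
\[
\|e\|^2=\ip e\phi-\ip e{Wf}\le\ip{e'}{\phi'}-\ip{e'}{W'f'}+CL^2\eta=CL^2\eta .
\]
Using (\ref{bil}) again, together with $\ip fg=\ip{Wf}{w^*}$, we get
\[
\ip{f'}{g^\circ_l}\le\ip\phi{w^*}+CBL\sqrt\eta .
\]

Cut $[-1,1]$ into $N$ equal intervals. To each interval attach the ramp in $\Lip$ that has
slope one there and is constant elsewhere. Every $1$-Lipschitz function is within $2/N$ of
a constant plus a combination of the ramps with coefficients in $[-1,1]$. By (\ref{node})
and Kantorovich duality, the $1$-Wasserstein distance between the conditional laws of
$\phi/L$ and $\phi'/L$ given $(i,z)$ has mean at most $4/N+\sqrt2N\eta$. Take
$N=\lceil\eta^{-1/2}\rceil$. Given $(i,z)$, couple $x$ and $y$ so that $\phi$ and $\phi'$
are in the quantile coupling. Then $\E|\phi-\phi'|\le CL\sqrt\eta$. Under this coupling,
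$w'=\E[w^*(i,x,z)\mid i,y,z]$ belongs to $\mathcal C$, and
\[
\ip{\phi'}{w'}=\E[\phi'w^*]\ge\ip\phi{w^*}-CBL\sqrt\eta .
\]
So (\ref{dual}) is at most $2B\theta+CBL\sqrt\eta\le CB\eta^{1/6}$, as claimed.

Choose $w_l'\in\mathcal C$ such that $g_l'=W'w_l'$ is within $\eta_*$ of $g_l^\circ$. Then
$g'_l$ takes values in $[0,1]$ and
\[
g_l'(i,y,z)=\ip{Y_i^l(y)}{R_i(z)},\qquad
Y_i^l(y)(j,\bar z)=\E_{\bar y}\big[w_l'F^2_{ij}(y,\bar y)\big],\qquad
\|Y_i^l(y)\|\le1 .
\]

\noindent\emph{Step 2: the three partners nearly agree.}
Let $l\in\{2,3\}$ and $\Lambda_i=\E_y[Y_i^1\otimes Y_i^l]-\E_x[X_i\otimes X_i]$. Then
\[
\ip{R_i(z_1)}{\Lambda_iR_i(z_l)}
=\E_y\big[g_1'(i,y,z_1)g_l'(i,y,z_l)\big]-\E_x\big[g(i,x,z_1)g(i,x,z_l)\big].
\]
Let $\epsilon_i$ be the $L^2(z_1,z_l)$ norm of this function. By (\ref{node}) and Step 1,
$\E\epsilon_i\le\eta_*$.

The operator $\Sigma_i=\E_z[R_i\otimes R_i]$ has trace at most one. Let
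$\sigma_1\ge\sigma_2\ge\cdots$ be its eigenvalues, and let $\Lambda_{ss}$ be the diagonal
entries of $\Lambda_i$ in its eigenbasis. Then $\sum_s|\Lambda_{ss}|\le2$ and
$\sum_s\sigma_s^2\Lambda_{ss}^2\le\epsilon_i^2$. For any $\theta>0$, at most $1/\theta$
eigenvalues exceed $\theta$. Hence
\[
\big|\E_z\ip{R_i(z)}{\Lambda_iR_i(z)}\big|=\Big|\sum_s\sigma_s\Lambda_{ss}\Big|
\le2\theta+\theta^{-1/2}\epsilon_i .
\]
Averaging over $i$ and optimizing $\theta$ gives $|\ip{g_1'}{g_l'}-\|g\|^2|\le\eta_*$. By
(\ref{bil}) and Step 1, $\|g_1'\|^2$ and $\|g_l'\|^2$ are also within $\eta_*$ of
$\|g\|^2$. Thus $\|g_l'-g_1'\|\le\eta_*$.

Write $g'=g_1'$ and $Y=Y^1$. For $r\le B$ the function $\psi(t)=B^{-2}[Bt]^r$ is in $\Lip$,
where $[\cdot]$ is truncation to $[0,1]$. Apply (\ref{match}) with these functions to the
pairs $g/B\sim_lg_l^\circ/B$, and then replace each $g_l^\circ$ by $g'$. For all integers
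$0\le r_1,\dots,r_4\le B$ we obtain
\begin{multline}\label{powers}
\Big\|\E_{x,\bar x}\Big[F^1_{ij}\,g(j,\bar x,\bar z)^{r_4}
\prod_{l\le3}g(i,x,z_l)^{r_l}\Big]\\
-\E_{y,\bar y}\Big[F^2_{ij}\,g'(j,\bar y,\bar z)^{r_4}
\prod_{l\le3}g'(i,y,z_l)^{r_l}\Big]\Big\|\le\eta_1,
\end{multline}
where $\eta_1$ is a fixed bound of the form $\eta_*$. We may assume $\eta_1<1$, since the
lemma is otherwise trivial.

\medskip\noindent\emph{Step 3: from three anchors to high moments.}
For a Hilbert-valued function $a$ of a latent variable, put
$\|a\|_*=\sup_{\|t\|\le1}(\E\ip at^2)^{1/2}$. This is the norm of the operator
$f\mapsto\E[fa]$ on $L^2$. We use two inequalities:
\begin{equation}\label{weak}
\|a\otimes b\|_*\le\|a\|_*\sup\|b\|,\qquad
\big\|\E[F(x,\bar x)\otimes a(x)\otimes b(\bar x)]\big\|\le\|a\|_*\|b\|_*\sup\|F\| .
\end{equation}
For the first, expand $b$ in an orthonormal basis and note that
$\sum_s\|\E[fb_sa]\|^2\le\|a\|_*^2\,\E[f^2\|b\|^2]$. The second holds because operator
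norms multiply under tensor products.

Set $\tau=\eta_1^{1/3}$ and $\theta=\eta_1^{1/12}$. Fix $i$ and omit it from the notation.
Let $P$ be the spectral projection of $\Sigma$ for eigenvalues above $\theta$, and define
\[
U=PX,\qquad U'=PY,\qquad b(z)=\Sigma^{-1}PR(z).
\]
Then $\|b(z)\|\le1/\theta$, and $\E_z[\ip v{R(z)}b(z)]=Pv$ for all $v\in\mathbb H$.

Similarly, let $S_r=\E[X^{\otimes r}\otimes X^{\otimes r}]$, an operator on
$\mathbb H^{\otimes r}$, and let $\Pi_r$ be its spectral projection for eigenvalues above
$\tau$. Put $b_r(z)=S_r^{-1}\Pi_rX(z)^{\otimes r}$, so that $\|b_r(z)\|\le1/\tau$, and
\[
\Psi_r(x)=\E_z[g(x,z)^rb_r(z)],\qquad\Psi_r'(y)=\E_z[g'(y,z)^rb_r(z)] .
\]
In particular $\Psi_0=\Psi_0'=1$. By (\ref{gram}), $\Psi_r=\Pi_rX^{\otimes r}$, and so
\begin{equation}\label{proj}
\|\Psi_r-X^{\otimes r}\|_*\le\sqrt\tau .
\end{equation}

We now transfer this product structure to the second model. Let $J_z$ contract the last
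tensor factor with $R(z)$. For $r<B$ define
\[
\Delta_{r,z}=J_z\Psi_{r+1}-g(\cdot,z)\Psi_r,\qquad
\Delta'_{r,z}=J_z\Psi'_{r+1}-g'(\cdot,z)\Psi'_r .
\]
Since $J_zX^{\otimes(r+1)}=g(\cdot,z)X^{\otimes r}$, the bound (\ref{proj}) gives
$\|\Delta_{r,z}\|_*\le2\sqrt\tau$. For a unit vector $t$, the quantity
$\E_x\ip{\Delta_{r,z}}t^2$ is a sum of four terms of the form
\[
\E_{z_1,z_2}\Big[\lambda(z_1,z_2)\,
\E_x\big[g(x,z_1)^{r_1}g(x,z_2)^{r_2}g(x,z)^{r_3}\big]\Big],
\]
with $|\lambda|\le\tau^{-2}$, $r_1,r_2\in\{r,r+1\}$ and $r_3\le2$. The quantity
$\E_y\ip{\Delta'_{r,z}}t^2$ is the same sum with $g'$ in place of $g$. Bound $|\lambda|$ by
$\tau^{-2}$ in the difference of the two sums, take the supremum over $t$, and apply the
first coordinate of (\ref{powers}). This gives
\[
\E_{i,z}\|\Delta'_{r,z}\|_*^2\le4\tau+C\tau^{-2}\eta_1\le C\tau .
\]

By the choice of $b$,
\[
\E_z[\Delta'_{r,z}\otimes b(z)]=(I\otimes P)\Psi'_{r+1}-\Psi'_r\otimes U' .
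\]
Let $e_r(i)=\|P^{\otimes r}\Psi_r'-(U')^{\otimes r}\|_*$, so that $e_0=0$. Apply
$P^{\otimes r}\otimes I$ to the last identity and use the first inequality in (\ref{weak}).
We find
\[
e_{r+1}(i)\le e_r(i)+\theta^{-1}\E_z\|\Delta'_{r,z}\|_* .
\]
The errors therefore add rather than multiply, and $\E e_r(i)\le CB\eta_1^{1/12}$ for
$r\le B$.

By (\ref{powers}) and the definitions of $\Psi$ and $\Psi'$, the difference
\[
\E_{x,\bar x}[F^1_{ij}\otimes\Psi_r(x)\otimes\Psi_s(\bar x)]
-\E_{y,\bar y}[F^2_{ij}\otimes\Psi'_r(y)\otimes\Psi'_s(\bar y)]
\]
has mean norm at most $\tau^{-2}\eta_1=\tau$. Apply
$I\otimes P_i^{\otimes r}\otimes P_j^{\otimes s}$, and use (\ref{proj}) and the second
inequality in (\ref{weak}). As $i$ and $j$ are independent,
\[
\E\|\Theta_{rs}\|\le\tau+2\sqrt\tau+\E e_r+\E e_s+\E e_r\,\E e_s\le\eta_* .
\]

It remains to compare $U$ with $R$. The decomposition $U-R=P(X-R)-(I-P)R$ is orthogonal,
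and $\E\|X_i-R_i\|^2\le D_\chi$. For fixed $i$, the vector $\E[R\mid\chi]$ lies in a
subspace of dimension at most $B$. By the optimality of principal components,
\[
\E_x\|(I-P)R\|^2\le B\theta+\sum_{s>B}\sigma_s\le B\theta+\E_x\|R-\E[R\mid\chi]\|^2 .
\]
The last term averages over $i$ to at most $D_\chi$, which completes the proof.
\end{proof}

A \emph{labelling} gives, for each vertex and each model, a Markov kernel from the latent
space to a finite set of labels. This set is the same in both models. With labels
$\ell_i,\ell_j$ drawn independently from these kernels, put
\[
N^a_{ij}(\ell,\bar\ell)=\E\big[F^a_{ij}\mathbf 1\{\ell_i=\ell,\ell_j=\bar\ell\}\mid i,j\big],
\qquad
\delta=\E\sum_{\ell,\bar\ell}\|N^1_{ij}(\ell,\bar\ell)-N^2_{ij}(\ell,\bar\ell)\| .
\]
In the first model, put $\mathsf V=\E\|R_i(x)-\E[R_i(x)\mid i,\ell_i]\|^2$.

\begin{Lemma}\label{lem:label}
Under (\ref{wlog}), every labelling satisfies $d^2(\G_1,\G_2)\le4\mathsf V+5\delta$.
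\end{Lemma}

\begin{proof}
Let $\hat F^a$ be the conditional mean of $F^a$ given $i$, $j$ and the two labels, and let
it be zero on labels of probability zero. For fixed $i,j$, conditioning one endpoint on its
label is an orthogonal projection, and the projections for the two endpoints commute. Hence
$\E\|F^1-\hat F^1\|^2\le2\mathsf V$.

At each vertex, couple the labels of the two models maximally. Then draw the two latent
variables independently from their conditional laws given their labels. By the first
coordinate of $N^a$, the labels disagree at $i$ or at $j$ with probability at most
$\sqrt2\,\delta$. All inner products between values of $\hat F^1$ and $\hat F^2$ lie in
$[0,1]$. So under this coupling
\[
\E\ip{F^1}{F^2}\ge\E\sum_{\ell,\bar\ell}\ip{\hat F^1}{N^2}-\sqrt2\,\delta
\ge\E\|\hat F^1\|^2-(1+\sqrt2)\delta .
\]
By (\ref{wlog}), $d^2\le2\E\|F^1\|^2-2\E\ip{F^1}{F^2}\le2\E\|F^1-\hat F^1\|^2+5\delta$.
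\end{proof}

\begin{Lemma}\label{lem:info}
Let $U(x)$ be a bounded Hilbert-valued function of a random variable $x$. Let
$\beta_\gamma(x)\in[-\frac12,\frac12]$ depend on an independent random parameter $\gamma$,
and suppose that for all $x_1,x_2$,
\[
c\|U(x_1)-U(x_2)\|^2\le\E_\gamma\big(\beta_\gamma(x_1)-\beta_\gamma(x_2)\big)^2
\le C\|U(x_1)-U(x_2)\|^2 .
\]
Take i.i.d.\ copies $\boldsymbol\gamma=(\gamma_1,\dots,\gamma_k)$. Let $\ell$ consist of $k$
conditionally independent signs with means $\beta_{\gamma_t}(x)$. Then, for every discrete
$\chi=\chi(x)$,
\[
\E\|U-\E[U\mid\ell,\boldsymbol\gamma]\|^2
\le C\big(\Ent(\chi)/k+\E\|U-\E[U\mid\chi]\|^2\big).
\]
\end{Lemma}

\begin{proof}
The Kullback--Leibler divergence between signs with means $a,b\in[-\frac12,\frac12]$ lies
between $\frac12(a-b)^2$ and $\frac43(a-b)^2$. By the chain rule for mutual information,
\[
I(x;\ell\mid\boldsymbol\gamma)\ge\frac12\sum_t
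\E\operatorname{Var}\big(\beta_{\gamma_t}(x)\mid\ell_{<t},\boldsymbol\gamma\big)
\ge ck\,\E\|U-\E[U\mid\ell,\boldsymbol\gamma]\|^2 .
\]
For the last step, write each variance through two independent draws from the posterior.
This posterior does not depend on $\gamma_t$, so we may average over $\gamma_t$. Further
conditioning only reduces the mean variance. On the other hand, since the signs are
conditionally independent,
\[
I(x;\ell\mid\boldsymbol\gamma)\le\Ent(\chi)+\sum_tI(x;\ell_t\mid\chi,\boldsymbol\gamma)
\le\Ent(\chi)+Ck\,\E\|U-\E[U\mid\chi]\|^2 . \qedhere
\]
\end{proof}

\noindent\textit{Proof of Theorem \ref{thm:power}:}
We may assume that $n$ is large. By Lemma \ref{lem:sample}, it is enough to bound $d^2$ for
models that are $\eta$-matched with $\eta=3p^{-1/8}$. Take $B=\lfloor n^{c_1}\rfloor$, with
$c_1$ so small that the bound $\eta_*$ of Lemma \ref{lem:mom} is at most $n^{-c_2}$ for some
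$c_2>0$.

(a) Choose partitions for $\G_1$ with average entropy at most $h$ and
$D_\chi\le D_{\G_1}(h)+1/n$. Call a class light if its probability is below $1/B$. The
light classes at vertex $i$ have total probability at most $\Ent(\chi_i)/\log B$. Merge
them into a class that is not light, or into a single class if all are light. The entropy
does not increase. Keeping the old conditional means on the classes that were not light
shows that now
\[
D_\chi\le D_{\G_1}(h)+1/n+2h/\log B .
\]
Let $U_i,U_i'$ be given by Lemma \ref{lem:mom}.

Let $\gamma$ be a standard Gaussian vector in the subspace of vertex $i$, and let $\zeta$
be an independent standard normal variable. For $\|u\|\le1$ define
\[
\beta_\gamma(u)=\tfrac12\,\E_\zeta\operatorname{sign}
\big(\ip\gamma u+\sqrt{2-\|u\|^2}\,\zeta\big).
\]
By Sheppard's formula, the signs of two centered Gaussian variables with correlation
$\varrho$ have correlation $\frac2\pi\arcsin\varrho$. Hence
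\[
\E_\gamma[\beta_\gamma(u)\beta_\gamma(u')]=\mathsf a(\ip u{u'}),\qquad
\mathsf a(t)=\frac1{2\pi}\arcsin\frac t2=\sum_ra_rt^r .
\]
Here $a_r\ge0$, $a_1>0$ and $\sum_ra_r2^r=1/4$. Therefore
\[
\E_\gamma(\beta_\gamma(u)-\beta_\gamma(u'))^2
=\sum_ra_r\|u^{\otimes r}-(u')^{\otimes r}\|^2
\]
lies between $a_1\|u-u'\|^2$ and $(\sum_rr^2a_r)\|u-u'\|^2$.

Draw $k$ independent Gaussian vectors $\gamma_{i,t}$ at each vertex. Label vertex $i$ by $k$
independent signs, with means $\beta_{\gamma_{i,t}}(U_i(x))$ in the first model and
$\beta_{\gamma_{i,t}}(U_i'(y))$ in the second. We have
$\E\|U_i-\E[U_i\mid\chi_i]\|^2\le2\E\|U_i-R_i\|^2+2D_\chi$. So Lemmas \ref{lem:mom} and
\ref{lem:info} give
\[
\E_\gamma\mathsf V\le C(h/k+D_\chi+\eta_*).
\]

To bound $\delta$, take $I,J\subset\{1,\dots,k\}$. Let $\Xi_{IJ}(i,j)$ be
\[
\E_{x,\bar x}\Big[F^1_{ij}\prod_{t\in I}\beta_{\gamma_{i,t}}(U_i(x))
\prod_{t\in J}\beta_{\gamma_{j,t}}(U_j(\bar x))\Big]
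\]
minus the same expression for the second model. Expanding the label probabilities gives
$\sum_{\ell,\bar\ell}\|N^1_{ij}-N^2_{ij}\|\le\sum_{I,J}\|\Xi_{IJ}\|$. Let $a_r^I$ be the
Taylor coefficients of $\mathsf a^{|I|}$. They are nonnegative and $\sum_ra_r^I2^r\le1$.
For $i\ne j$, independence of the Gaussian vectors gives
\[
\E_\gamma\|\Xi_{IJ}\|^2=\sum_{r,s}a_r^Ia_s^J\|\Theta_{rs}(i,j)\|^2 .
\]
We have $\|\Theta_{rs}\|\le2$ for all $r,s$. Using Lemma \ref{lem:mom} for $r,s\le B$, we
get
\[
\E_\gamma\delta\le4^k(2\eta_*+8\cdot2^{-B})^{1/2}+2/n .
\]
For $k=\lfloor(c_2/8)\log n\rfloor$ this is at most $Cn^{-c}$. Apply Lemma \ref{lem:label}
for each value of the Gaussian vectors and average. We obtain
$d^2\le C(h/\log n+D_{\G_1}(h)+n^{-c})$, which proves (a).

(b) We may assume $B\ge K^2$. Start from the partitions into single states and merge the
light classes as above, so that $D_\chi\le2K/B$. The maps $U_i$ and $U_i'$ together take at
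most $2K$ values. Fix $\epsilon\in(0,1)$, join two values when their distance is at most
$\epsilon$, and use the connected components as labels. Each component has diameter at most
$2K\epsilon$, so $\mathsf V\le C_K(\epsilon^2+1/B+\eta_*)$.

On these values, the indicator of a component $I$ equals the polynomial
\[
u\mapsto1-\prod_{a\in I}\Big(1-\prod_{b\notin I}\frac{\ip{u-b}{a-b}}{\|a-b\|^2}\Big).
\]
Its degree is at most $K^2$, and its tensor coefficients have norm at most
$C_K\epsilon^{-K^2}$. Lemma \ref{lem:mom} therefore gives
$\delta\le C_K\epsilon^{-2K^2}\eta_*$. With $\epsilon=n^{-c_2/(2K^2+2)}$, Lemma
\ref{lem:label} yields $d^2\le C_Kn^{-c/K^2}$. \qed

\medskip
\noindent\textit{Proof of Theorem \ref{thm:lower}:}
Let $K=\lceil n^{2b+2}\rceil$ and $\theta=\min(1,h/(4\log K))$. Let $\xi_i=0$ with
probability $1-\theta$, and otherwise let $\xi_i$ be uniform on $\{1,\dots,K\}$. Then
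$\Ent(\xi_i)\le\log2+\theta\log K\le h$. Fix a table of bits $t_{ij}(x)$. For $i<j$, let
$A_{ij}=t_{ij}(\xi_i)$ if $\xi_i\ne0$, and let $A_{ij}$ be a fair coin otherwise. This
defines $\G_1$.

For every table, $d^2=(1-1/n)\theta/8$. Next fix $i\le n/2$. Under $\G_1$, the vector
$(A_{ij})_{j>i}$ is one of the $K$ tabulated vectors with probability at least $\theta$.
Under $\G_2$, Hoeffding's inequality shows that it is within Hamming distance $n/8$ of one
of them with probability at most $Ke^{-n/16}$. This is below $\theta/2$ for large $n$.
Summing over $i$ gives $d_W\ge c\theta$.

Now draw the table uniformly at random. With probability at least $1-nm^2/K\ge1-1/n$, no
vertex has the same nonzero state in two of $G_1,\dots,G_m$. Given such latent variables,
no table entry is used twice, so all observed edges are independent fair coins. The law of
the data, averaged over tables, is thus within $1/n$ in total variation of its law under
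$(\G_2,\G_2)$. Hence some table has the stated property. \qed

\medskip
\noindent\textit{Proof of Theorem \ref{thm:two}:}
Given the blocks, the $T_J$ are independent, because the blocks share no vertex. Under
$H_0$ each $T_J$ is symmetric, as we see by exchanging $G_1$ and $H_1$. As in \cite{Efr69},
condition on the $|T_J|$. Hoeffding's inequality then gives
$\PP(\mathcal B_n>t)\le e^{-t^2/2}$, which proves the size bound.

For the power, let
\[
\lambda=\E T_J=\E\big\|\E[\varphi_J(G_1)-\varphi_J(H_1)\mid J]\big\|^2 .
\]
We have $|T_J|\le2$, and two blocks can be coupled with independent blocks except with
probability $k^2/n$. So the average $\bar T$ of the $T_J$ has variance at most $Ck^2/n$.
When $\bar T>0$ we have $\mathcal B_n\ge\sqrt q\,\bar T/2$. Hence the power tends to one if
$\lambda\ge n^{-1/4}$. It remains to show that $\lambda<n^{-1/4}$ forces $d\to0$.

Put $N=\binom k2$, and consider the bits $\mathbf 1\{A_e\ge u_e\}$, $e\subset J$, with
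independent uniform thresholds $u_e$. Given $J$ and the thresholds, these bits have $2^N$
product moments. The sum of their squared differences between the two models has mean
$2^N\lambda$. By inclusion--exclusion and the Cauchy--Schwarz inequality, the laws of the
bits are at mean total variation distance at most $4^N\sqrt\lambda=o(1)$.

Let $r=\lceil\sqrt k\rceil$ and $t=\lfloor k/4\rfloor$. Let $\gamma$ consist of independent
uniform vertices $v_1,\dots,v_r$ and independent uniform thresholds $u_{is}$, for $i\in V$
and $s\le r$. Let $\sigma^a=(\sigma^a_s)_{s\le r}$ be independent latent variables of the
$v_s$ in model $a$. Given $(\gamma,\sigma^a)$, label vertex $i$ in state $x$ by $r$
independent signs with means $\frac12Q^a_{iv_s}(x,\sigma^a_s)([u_{is},1])$. In the first
model, the mean squared difference of such a mean at states $x_1$ and $x_2$ is
$\frac12\|R_i(x_1)-R_i(x_2)\|^2$. So Lemma \ref{lem:info} gives $\E\mathsf V\le Ch/r$.

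Let $P^a$ be the law, given $(\gamma,\sigma^a)$, of the record
\[
O=\big(i,j,u,\ell_i,\ell_j,\mathbf 1\{A_{ij}\ge u\}\big),
\]
where $u$ is uniform. Each coordinate of $N^a_{ij}(\ell,\bar\ell)$ is at most the
probability of the label pair, so the Cauchy--Schwarz inequality gives
$\delta\le2\TV(P^1,P^2)^{1/2}$.

Draw $t+1$ independent records from $P^a$. Let $\hat P^a$ be the law of $O_{t+1}$ given
only $\gamma$ and $O_{\le t}$. The quantities $I(\sigma^a;O_{s+1}\mid\gamma,O_{\le s})$ do
not increase with $s$, and their sum is at most $\Ent(\sigma^a\mid\gamma)\le rh$. By
Pinsker's inequality, $\E\TV(P^a,\hat P^a)\le\sqrt{rh/t}$.

For large $n$ the records involve $r+2(t+1)\le k$ vertices, which are distinct with
probability $1-o(1)$. When they are distinct, the labels and edge indicators are obtained
from the threshold bits of one block by the same random rule in both models. So the two
laws of $(\gamma,O_{\le t+1})$ are at total variation distance $o(1)$. Use the same
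$\gamma$ in both models, couple $O_{\le t}$ maximally, and draw $\sigma^1$ and $\sigma^2$
from their conditional laws. Then $\E\TV(\hat P^1,\hat P^2)=o(1)$, and hence
$\E\TV(P^1,P^2)\le2\sqrt{rh/t}+o(1)$. Apply Lemma \ref{lem:label} for each value of
$(\gamma,\sigma^1,\sigma^2)$ and average. This gives
\[
d^2\le C\big(h/r+(rh/t)^{1/4}\big)+o(1),
\]
which tends to zero because $h=o(\sqrt k)$. \qed

\end{document}
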